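# Volatility Timing with Standardized Random Fourier Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Return forecasts built from Random Fourier Features have been described as volatility-timed momentum, and standardization of the features within the training window has been proposed as a cause. This paper determines what standardization does to the infinite-width forecast when predictor volatility is high. First, I show that the standardized regression compares the current predictors with a lattice of integer combinations of past predictors. Second, I establish a sharp transition between $T$ observations and $K$ predictors. For sine and cosine features divided by their sample standard deviations, with $K,T\ge5$, the forecast decays like a Gaussian in volatility when $T\le K$. When $T>K$ it decays like a power, with exact exponent $K(T-4)/(T-K)$. After rescaling, it converges in law to the equally weighted average of past returns times a sum over a random lattice. Without standardization, the same limit is a nearest-neighbour rule for every $T$.

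## 1 Introduction

Kelly, Malamud and Zhou (2024) forecast market returns by regressing on thousands of Random Fourier Features (RFF) in short rolling windows. Nagel (2025) argues that the resulting strategy is volatility-timed momentum: it averages past returns, and it takes smaller positions when the predictors are volatile. His argument uses the Gaussian kernel that RFF are designed to approximate.

Fallahgoul (2025) observes that the implemented method has a different kernel, because every feature is divided by its scale in the training window. He suggests that this distortion accounts for Nagel's finding. His results concern the kernel, however, and do not say what the forecast does. This leaves a concrete question: *as predictor volatility grows, how fast does the standardized forecast shrink, and which past returns does it use?*

For the Gaussian kernel the answer is immediate. The forecast decays like a Gaussian in volatility and uses only the return of the nearest training point. This paper gives the answer under standardization, in three steps.

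First, I derive an exact expansion of the standardized kernel. It is a sum of Gaussian kernels centred at integer combinations of the training points, such as $2x_1-x_2$. I call these points *aliases*. Their coefficients depend on $T$ but not on the data or the bandwidth.

Second, I show that in short windows the aliases form a discrete set, and the nearest alias determines the forecast. The decay remains Gaussian, but both its rate and the sign of the forecast can change.

Third, I treat long windows, where the aliases are dense. This is the main result. The decay becomes a power law, and I find its exponent and limit distribution. If features are divided by their standard deviation, the weights on past returns become equal. If they are divided by their root mean square, each weight is negative with probability tending to one half. Standardization can thus produce the equal weights of a momentum rule, but this depends on which scale is used.

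### 1.1 Literature Review

Rahimi and Recht (2007) introduced RFF. The closest work to this paper is Fallahgoul (2025), who studies convergence of the root-mean-square standardized kernel and its dependence on the window. He assumes affinely independent training points, which forces $T\le K+1$. For his features, the power law begins exactly where that assumption fails.

Nagel (2025) identifies the link between predictor volatility and position size, and summarizes it by a rule that divides recency-weighted returns by predictor variance. Buncic (2025) examines the omitted intercept. Guo, Huang, Li and Yu (2026) find empirically that uncentred features tie the forecast to the historical average. Theorem 4.2(a) exhibits a limit in which such a tie is exact. I know of no earlier decay rate or limit law for the standardized forecast.

The passage from a singular sum to a random lattice is a known method in the study of toral translations; see Marklof (2000), Sinai and Ulcigrai (2008) and the survey of Dolgopyat and Fayad (2015). I use it together with an equidistribution theorem of Kleinbock and Margulis (2012). The work specific to this paper is the reduction of the forecast to such a sum, the Fourier analysis of the inverse sample variance, and the proof that the limit does not vanish.

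Section 2 sets up the model. Section 3 gives the alias expansion, Section 4 gives the volatility-timing laws, and Section 5 concludes. Appendices A and B contain the proofs. Appendix C draws a consequence for model complexity.

## 2 Theoretical Setup and Core Assumptions

### 2.1 The Forecast

Fix $K\ge5$ and $T\ge5$. The training predictors are the columns of the $K\times T$ matrix $X=(x_1,\dots,x_T)$. The subsequent returns are $y\in\mathbb R^T$, and the current predictor is $x\in\mathbb R^K$. Write $e_1,\dots,e_T$ for the standard basis of $\mathbb R^T$ and $\mathbf 1$ for their sum.

**Assumption 2.1 (Features).** A feature is $z(x)=\sqrt2\cos(s\,\omega^\top x+b)$, where $\omega\sim N(0,I_K)$ and $b$ are independent. In the *phase design*, $b$ is uniform on $[0,2\pi]$. In the *pair design*, $b$ is uniform on $\{0,\pi/2,\pi,3\pi/2\}$. Put $\theta_t=s\,\omega^\top x_t+b$. The feature is divided, without centring, by $V(\theta)^{1/2}$, where $V$ is one of
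$$
V_{\rm RMS}(\theta)=\frac2T\sum_t\cos^2\theta_t,\qquad
V_{\rm SD}(\theta)=\frac1{T^2}\sum_{t,j}(\cos\theta_t-\cos\theta_j)^2 .
$$

These are the feature's sample second moment and sample variance. Fallahgoul's main theorem uses the phase design with RMS scaling. The pair design with SD scaling has the same limit kernel as the sine and cosine features of Kelly, Malamud and Zhou.

Multiplying all predictors by a constant has the same effect as multiplying $s$ by it. Thus $s$ is the bandwidth times the volatility scale, and high volatility means $s\to\infty$.

Define $k_s(x,x')=\mathbb E_{\omega,b}[z(x)z(x')/V(\theta)]$ and $\Gamma_s=(k_s(x_t,x_j))_{t,j}$. For a fixed ridge $\lambda\ge0$, the forecast is
$$
\hat f_s=w_s^\top y,\qquad w_s=(\Gamma_s+\lambda I)^{-1}\big(k_s(x,x_t)\big)_{t\le T}.
$$
Theorem 3.1 shows that this is well defined for large $s$. By the strong law, it is the almost sure limit of ridge regression on $P$ standardized features scaled by $P^{-1/2}$, as $P\to\infty$. The case $\lambda=0$ is ridgeless regression.

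### 2.2 Technical Conditions

Each design has an affine lattice $\mathcal A\subset\mathbb Z^T$, whose direction space $H$ has dimension $D$:

| Design | $\mathcal A$ | $H$ | $D$ |
|---|---|---|---|
| Phase | $\sum_t n_t=1$ | $\mathbf 1^\perp$ | $T-1$ |
| Pair | $\sum_t n_t\equiv1 \pmod 4$ | $\mathbb R^T$ | $T$ |

The aliases are the points $Xn$ with $n\in\mathcal A$. They include the training points $x_t=Xe_t$.

**Assumption 2.2 (Generic Window).** The restriction of $X$ to $H$ has rank $\min(K,D)$, and $Xm\ne0$ for every nonzero $m\in H\cap\mathbb Z^T$.

**Assumption 2.3 (Continuous Predictors).** The pair $(X,x)$ has an everywhere positive density. The returns $y$ have an arbitrary joint law with $(X,x)$.

Assumption 2.3 covers a stationary Gaussian autoregression with nonsingular shocks, however persistent. It implies Assumption 2.2 almost surely, and is needed only for Theorem 4.2.

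## 3 The Alias Expansion

For $n\in\mathbb Z^T$ define
$$
c_t(n)=\frac1{(2\pi)^T}\int_{[-\pi,\pi]^T}\frac{2\cos\theta_t}{V(\theta)}\cos(n\cdot\theta)\,d\theta .
$$
Let $G$ be the Green function of simple random walk on $\mathbb Z^T$. With the convention $\hat f(\xi)=\int f(\theta)e^{-i\xi\cdot\theta}d\theta$ for Fourier transforms, put
$$
Q(\theta)=\frac1{4T^2}\sum_{t,j}(\theta_t^2-\theta_j^2)^2,\qquad \Psi=4(2\pi)^{-T}\,\widehat{1/Q}.
$$

**Theorem 3.1 (Alias Expansion).** *Let Assumptions 2.1 and 2.2 hold.*

*(a) The expectation $\mathbb E[1/V(\theta)]$ is finite. For all $x$ and $s>0$,*
$$
k_s(x,x_t)=\sum_{n\in\mathcal A}c_t(n)\,e^{-s^2|x-Xn|^2/2},\tag{1}
$$
*and the series converges absolutely.*

*(b) Under SD scaling, $c_t(n)=\Psi(n)+O(|n|^{7/2-T})$ on $\mathcal A$. The function $\Psi$ is continuous off the origin and homogeneous of degree $4-T$.*

*(c) Under RMS scaling, $c_t$ vanishes outside $e_t+2\mathbb Z^T$. For $n=e_t+2m\in\mathcal A$,*
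$$
c_t(n)=G(m)-G(m+e_t)=\psi_t(n)+O(|n|^{-T}),\qquad \psi_t(\xi)=a_T\,\xi_t|\xi|^{-T},
$$
*where $a_T>0$. This coefficient is nonzero and has the sign of $n_t$.*

*(d) As $s\to\infty$, $\Gamma_s$ converges to a positive definite matrix $\Gamma$ that does not depend on $X$. Under RMS scaling $\Gamma=I$. Under SD scaling $\Gamma\mathbf 1=g_T\mathbf 1$ with $g_T>0$.*

The proof, in Appendix A, expands $\cos\theta_t/V(\theta)$ in a Fourier series. The main difficulty is that this function is singular, while in long windows $\theta$ is confined to a set of measure zero. The decay of the coefficients justifies integrating term by term.

To illustrate, take RMS scaling and $n=2e_j-e_t$ with $j\ne t$. The alias $2x_j-x_t$ is the reflection of $x_t$ through $x_j$. It enters $k_s(\cdot,x_t)$ with a negative coefficient, although nothing was observed there. Under SD scaling the leading term $\Psi(n)$ is the same for every $t$, so aliases with large $n$ do not distinguish between training dates.

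## 4 Volatility-Timing Laws

### 4.1 Short Windows

When $D\le K$, the aliases form a discrete set. Write $c(n)=(c_t(n))_{t\le T}$ and
$$
\delta=\min\{|x-Xn| : n\in\mathcal A,\ c(n)\ne0\}.
$$
The minimizer is unique for almost every $x$.

**Theorem 4.1 (Nearest-Alias Rule).** *Let Assumptions 2.1 and 2.2 hold with $D\le K$, and suppose the minimizer $n^*$ is unique. Then*
$$
e^{s^2\delta^2/2}\,w_s\longrightarrow(\Gamma+\lambda I)^{-1}c(n^*)\ne0 .
$$
*Under RMS scaling the limit has one nonzero entry. It sits at the unique $t$ for which $n_t^*$ is odd, and has the sign of $n^*_t$.*

Since $c_t(e_t)>0$, we have $\delta\le\min_t|x-x_t|$. Whenever the inequality is strict, the standardized weights are exponentially larger than those of the Gaussian kernel.

### 4.2 Long Windows

Now let $L=D-K\ge1$. Put $q=T-4$ under SD scaling and $q=T-1$ under RMS scaling. The timing exponent is $\kappa=Kq/L$:

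| Design | Range | $\kappa$ (SD) | $\kappa$ (RMS) |
|---|---|---|---|
| Phase | $T\ge K+2$ | $\dfrac{K(T-4)}{T-K-1}$ | $\dfrac{K(T-1)}{T-K-1}$ |
| Pair | $T\ge K+1$ | $\dfrac{K(T-4)}{T-K}$ | $\dfrac{K(T-1)}{T-K}$ |

To describe the limit, draw a lattice of covolume one in $\mathbb R^K\times\mathbb R^L$ from Haar measure and translate it uniformly, independently of the data. Call the result $\Lambda$.

Let $B=(B_1\ B_2)$ be a $T\times D$ matrix whose columns span $H$, where $B_1$ has $K$ columns. Set
$$
Y=XB_1,\qquad A=Y^{-1}XB_2,\qquad M=B_2-B_1A .
$$
Almost surely $Y$ is invertible, and the columns of $M$ are a basis of $H\cap\ker X$. Define
$$
Z[\psi]=\sum_{(u,v)\in\Lambda}\psi(Mv)\,e^{-|Yu|^2/2}.\tag{2}
$$

**Theorem 4.2 (Power-Law Timing).** *Let Assumptions 2.1 and 2.3 hold with $L\ge1$, and let $s\to\infty$. The following limits hold in distribution, jointly with $(X,x,y)$.*

*(a) SD scaling. Let $B$ be a basis of the lattice $\mathcal A-e_1$, and put $\Xi=Z[\Psi]/(g_T+\lambda)$. Then*
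$$
s^\kappa w_s\Rightarrow\Xi\,\mathbf 1,\qquad s^\kappa\hat f_s\Rightarrow\Xi\sum_{t=1}^Ty_t .
$$
*If $L\ge2$, then $\Xi\ne0$ almost surely, so $w_{s,t}/w_{s,j}\to1$ in probability for all $t,j$. If $L=1$, then $\mathbb P(\Xi\neq0)>0$.*

*(b) Sign of the multiplier. In the pair design with SD scaling and $T\ge8$, both $\mathbb P(\Xi>0)$ and $\mathbb P(\Xi<0)$ are positive.*

*(c) RMS scaling. Fix $t$, and let $B$ be a basis of $(\mathcal A-e_t)\cap2\mathbb Z^T$. Then*
$$
s^\kappa w_{s,t}\Rightarrow Z[\psi_t]/(1+\lambda).
$$
*The limit is symmetric and almost surely nonzero. In particular, $\mathbb P(w_{s,t}<0)\to1/2$.*

The exponent has a counting explanation. About $N^Ls^{-K}$ aliases with $|n|\le N$ lie within $1/s$ of $x$. The first one appears at $N=s^{K/L}$, and its coefficient has order $N^{-q}=s^{-\kappa}$. Appendix B makes this rigorous. Because the coefficients change sign, it must also rule out cancellation. No limit in the theorem is identically zero, so the exponent is exact in all four cases.

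### 4.3 Implications and Scope

Kelly, Malamud and Zhou use $K=15$. Their 12-month window falls under Theorem 4.1. Their 60-month and 120-month windows fall under Theorem 4.2, with $\kappa=56/3$ and $\kappa=116/7$. In every case $\kappa>K$, so positions eventually shrink much faster than under an inverse-variance rule.

In long windows with SD scaling, the limit forecast depends on returns only through their average. Given $X$, its multiplier is independent of the current predictor and of the returns. By part (b), the position can be contrarian as well as trend-following.

These results take $P\to\infty$ first and then $s\to\infty$, with $K$ and $T$ fixed. At finite $P$, sampling error in the features can exceed the limit forecast. I make no claim about the size of these effects in historical data.

## 5 Conclusion

Standardization replaces the training points by a lattice of aliases. In short windows this turns a nearest-neighbour rule into a nearest-alias rule. In long windows it turns Gaussian decay into a power law and, with the scaling used in practice, equalizes the weights on past returns.

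Two refinements remain open. I have not shown that $\Xi\ne0$ almost surely when $L=1$, and I have proved that $\Xi$ takes both signs only for the pair design with $T\ge8$.

## References

Buncic, D. (2025). Simplified: A closer look at the virtue of complexity in return prediction. Working paper.

Dolgopyat, D. and Fayad, B. (2015). Limit theorems for toral translations. *Proc. Sympos. Pure Math.* 89. arXiv:2006.11748.

Fallahgoul, H. (2025). High-dimensional learning in finance. arXiv:2506.03780.

Guo, H., Huang, J., Li, R. and Yu, Y. (2026). (Mis)Understanding benign overfitting in equity return prediction. arXiv:2608.23761.

Karpinski, M. and Macintyre, A. (1997). Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *J. Comput. System Sci.* 54.

Kelly, B., Malamud, S. and Zhou, K. (2024). The virtue of complexity in return prediction. *J. Finance* 79.

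Kleinbock, D. and Margulis, G. (2012). On effective equidistribution of expanding translates of certain orbits in the space of lattices. In *Number Theory, Analysis and Geometry*. arXiv:math/0702433.

Koldobsky, A. (1998). Second derivative test for intersection bodies. *Adv. Math.* 136.

Lawler, G. and Limic, V. (2010). *Random Walk: A Modern Introduction*. Cambridge University Press.

Marklof, J. (2000). The $n$-point correlations between values of a linear form. *Ergodic Theory Dynam. Systems* 20.

Nagel, S. (2025). Seemingly virtuous complexity in return prediction. NBER Working Paper 34104.

Rahimi, A. and Recht, B. (2007). Random features for large-scale kernel machines. *NeurIPS* 20.

Sinai, Ya. and Ulcigrai, C. (2008). A limit theorem for Birkhoff sums of non-integrable functions over rotations. *Contemp. Math.* 469.

## Appendix A. Technical Proofs for the Alias Expansion

### A.1 Notation

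Write $F_t=2\cos\theta_t/V$. For $\epsilon\in\{\pm1\}^T$, taken up to sign, let $d_\epsilon(\theta)$ be the distance from $\theta$ to the line $\mathbb R\epsilon$. Put $d=\min_\epsilon d_\epsilon$ and $r=|\theta|$, so $d\le r$.

For $f$ smooth on $\{d>0\}$, write $f=O^*(\rho)$ if $|\partial^\nu f|\le C_\nu\,\rho\,d^{-|\nu|}$ for every multi-index $\nu$. Such bounds multiply. If $f=O^*(\rho)$ and $f\ge c\rho$, then $f^{-p}=O^*(\rho^{-p})$.

We have $d^2=\sum_t\big(|\theta_t|-T^{-1}\sum_j|\theta_j|\big)^2$. Hence $\theta_t^2-\theta_j^2=O^*(rd)$. This difference is at least $c\,rd$ when $|\theta_t|$ is largest and $|\theta_j|$ is smallest. Therefore
$$
Q\asymp r^2d^2,\qquad 1/Q=O^*(r^{-2}d^{-2}).\tag{3}
$$

### A.2 Proof of Theorem 3.1

**Step 1: SD coefficients.** By (3) and Lemma A.1 below, $\Psi$ is continuous off the origin. It is homogeneous of degree $4-T>-T$, so it has no component supported at the origin.

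On the torus, $V$ vanishes exactly at the multiples of the vectors $\epsilon$. This set is covered by $[-\pi/2,\pi/2]^T$ and its translate by $\pi\mathbf 1$. A partition of unity gives $\chi\in C_c^\infty((-\pi,\pi)^T)$, equal to one near the origin, with $\chi+\chi(\cdot-\pi\mathbf 1)=1$ near the zero set.

Since $F_t(\theta+\pi\mathbf 1)=-F_t(\theta)$ and $\sum_tn_t$ is odd on $\mathcal A$,
$$
c_t(n)=2(2\pi)^{-T}\widehat{\chi F_t}(n)+O(|n|^{-T}),\qquad n\in\mathcal A .\tag{4}
$$
With $\operatorname{sinc}\tau=\sin\tau/\tau$, we have
$$
V=\frac1{4T^2}\sum_{t,j}(\theta_t^2-\theta_j^2)^2\operatorname{sinc}^2\frac{\theta_t+\theta_j}2\,\operatorname{sinc}^2\frac{\theta_t-\theta_j}2 .
$$
On the support of $\chi$, the sinc factors are bounded below and equal $1+O^*(r^2)$. There we get $V\asymp r^2d^2$ and $V-Q=O^*(r^4d^2)$, so
$$
F_t-\frac2Q=\frac{2(\cos\theta_t-1)}V+\frac{2(Q-V)}{QV}=O^*(d^{-2}).
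$$
The function $(1-\chi)/Q$ is $O^*(r^{-2}d^{-2})$ and vanishes near the origin. Thus $\chi F_t-2/Q=O^*(r^{-3/2}d^{-2})$ on all of $\mathbb R^T$. Lemma A.1 and (4) prove (b).

**Step 2: RMS coefficients.** Here $V=1+T^{-1}\sum_t\cos2\theta_t$. The Fourier coefficients of $(1-T^{-1}\sum_t\cos\phi_t)^{-1}$ are $G(m)$. Substituting $\phi=2\theta+\pi\mathbf 1$ shows that $1/V$ has coefficient $(-1)^{\sum_jm_j}G(m)$ at $2m$, and no others. If $e_t+2m\in\mathcal A$, then $\sum_jm_j$ is even. Multiplying by $e^{i\theta_t}+e^{-i\theta_t}$ gives the identity in (c).

Lawler and Limic (2010, Theorem 4.3.1) prove that $G(m)=C_T|m|^{2-T}+O(|m|^{-T})$ with $C_T>0$. Taking differences gives the asymptotic formula.

For the sign, use $G(m)=\int_0^\infty e^{-\tau}\prod_jI_{|m_j|}(\tau/T)\,d\tau$. The modified Bessel functions satisfy $I_k>I_{k+1}>0$ on $(0,\infty)$ for $k\ge0$. So $G(m)-G(m+e_t)$ is positive for $m_t\ge0$ and negative otherwise. This proves (c).

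**Step 3: Integrability and expansion.** Under either scaling, the Fourier coefficients of $W=V^{-9/8}$ are $O((1+|n|)^{9/2-T})$. For SD scaling, apply Lemma A.1 to $\chi W=O^*(r^{-9/4}d^{-9/4})$. For RMS scaling, $V$ has finitely many zeros, all nondegenerate. After translation, a cutoff of $W$ near each zero is $O^*(r^{-9/4})$, and the lemma applies again.

Let $h_\eta$ be the heat kernel on the torus, with Fourier coefficients $e^{-\eta|n|^2}$. Since $|\mathbb Ee^{in\cdot\theta}|\le\mathbb 1_{\{n\in H\}}e^{-s^2|Xn|^2/2}$,
$$
\sup_{\eta>0}\mathbb E[(W*h_\eta)(\theta)]\le C\sum_{n\in H\cap\mathbb Z^T}(1+|n|)^{9/2-T}e^{-s^2|Xn|^2/2}<\infty .\tag{5}
$$
The sum converges by comparison with an integral over $H$, because $\dim(H\cap\ker X)\le T-5$. The same comparison, with (b) and (c), gives absolute convergence of (1).

The function $W$ is continuous into $[0,\infty]$, so $W*h_\eta\to W$ everywhere as $\eta\to0$. Fatou's lemma gives $\mathbb EW(\theta)<\infty$. Hence $\mathbb E[1/V]<\infty$ and $(F_t*h_\eta)(\theta)\to F_t(\theta)$ almost surely. Jensen's inequality gives $|F_t*h_\eta|^{9/8}\le C\,W*h_\eta$, so by (5) the convergence also holds in $L^1$.

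Put $\phi=s\,\omega^\top x+b$. Then $k_s(x,x_t)=\operatorname{Re}\mathbb E[e^{-i\phi}F_t(\theta)]$, and
$$
\mathbb E[e^{-i\phi}e^{in\cdot\theta}]=\mathbb 1_{\{n\in\mathcal A\}}\,e^{-s^2|x-Xn|^2/2}.
$$
Insert the Fourier series of $F_t*h_\eta$ and let $\eta\to0$. This proves (a).

**Step 4: The Gram matrix.** By Assumption 2.2 and dominated convergence in (1), $k_s(x_j,x_t)\to c_t(e_j)$. This limit is the Gram matrix on the torus of the linearly independent functions $\sqrt{2/V}\cos\theta_t$, so it is positive definite. It is invariant under permutations, so $\mathbf 1$ is an eigenvector. Under RMS scaling, (c) and $G(0)-G(e_t)=1$ give $\Gamma=I$. ∎

### A.3 Supporting Lemma

**Lemma A.1 (Fourier decay).** *Let $\alpha>1$, $\beta\ge0$ and $\alpha+\beta<T$. If $f=O^*(r^{-\alpha}d^{-\beta})$, then $f$ is locally integrable and tempered. Its Fourier transform is continuous off the origin, where $|\hat f(\xi)|\le C|\xi|^{\alpha+\beta-T}$.*

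*Proof.* Integrate first along each line, using $\alpha>1$, and then across it. This gives, for all $\tau>0$,
$$
\int_{d\le\tau}r^{-\alpha}d^{-\beta}\le C\int_{\zeta\in\mathbb R^{T-1},\,|\zeta|\le\tau}|\zeta|^{1-\alpha-\beta}d\zeta=C'\tau^{T-\alpha-\beta}.
$$
Take a smooth $\varphi$ equal to zero on $[0,1]$ and to one on $[2,\infty)$. Put $f_1=f\prod_\epsilon\varphi(d_\epsilon/\tau)$. The cutoff is $O^*(1)$ uniformly in $\tau$.

The display gives $\|f-f_1\|_1\le C\tau^{T-\alpha-\beta}$. Summing over the shells $2^k\tau\le d\le2^{k+1}\tau$, $k\geq0$, gives $\|\partial^\nu f_1\|_1\le C\tau^{-\alpha-\beta}$ for $|\nu|=T$. So $\hat f$ is continuous off the origin, and
$$
|\hat f(\xi)|\le C\tau^{-\alpha-\beta}(\tau^T+|\xi|^{-T}).
$$
Take $\tau=1/|\xi|$. ∎

## Appendix B. Technical Proofs for Section 4

### B.1 Proof of Theorem 4.1

Multiply (1) by $e^{s^2\delta^2/2}$. Every nonzero term with $n\ne n^*$ decreases in absolute value to zero as $s\to\infty$. By dominated convergence the sum tends to $c_t(n^*)$. Parts (c) and (d) of Theorem 3.1 finish the proof. ∎

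### B.2 Proof of Theorem 4.2

Note that $q>L$, because $K\ge5$. I first prove a general claim.

*Claim.* Let $n_0+B\mathbb Z^D\subset\mathcal A$, where the columns of $B$ span $H$. Suppose that $c(n)=\psi(n)+o(|n|^{-q})$ on this set, where $\psi$ is real, continuous off the origin and homogeneous of degree $-q$. Then (2) converges absolutely almost surely and, jointly with $(X,x,y)$,
$$
s^\kappa\sum_{n\in n_0+B\mathbb Z^D}c(n)e^{-s^2|x-Xn|^2/2}\Rightarrow Z[\psi].\tag{6}
$$

**Step 1: Rescaling.** Put $N=s^{K/L}$, so that $s^\kappa=N^q$, and let $a=Y^{-1}(Xn_0-x)$. For $n=n_0+B_1\ell_1+B_2\ell_2$ set
$$
u=s(\ell_1+A\ell_2+a),\qquad v=\ell_2/N .\tag{7}
$$
These points form an affine lattice $\Lambda_s$ of covolume one, and
$$
s(Xn-x)=Yu,\qquad n=NMv+n_0+B_1(u/s-a).\tag{8}
$$
The pair $(A,a)$ has a density. By Lemma B.1, $\Lambda_s\Rightarrow\Lambda$ jointly with the data.

**Step 2: The main part.** Let $\mathcal C_R=\{|u|\le R,\ R^{-1}\le|v|\le R\}$. Insert in (6) a continuous cutoff with values in $[0,1]$, equal to one on $\mathcal C_R$ and supported in $\mathcal C_{2R}$.

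For fixed data, (8) gives $N^qc(n)-\psi(Mv)\to0$ uniformly on $\Lambda_s\cap\mathcal C_{2R}$. The number of these points is tight, so we may replace $N^qc(n)$ by $\psi(Mv)$. The resulting sum is a continuous function of $(Y,M,\Lambda_s)$. It therefore converges to the correspondingly truncated version of (2).

**Step 3: The remainder.** Let $\mathcal E_J$ be the event that $\|Y^{-1}\|$, $|a|$ and the conditional density of $a$ given $X$, evaluated at $a$, are all at most $J$. Then $\mathbb P(\mathcal E_J)\to1$ as $J\to\infty$.

Since $1+|\ell_2|\le C|n|$, each rescaled term of (6) is bounded on $\mathcal E_J$ by
$$
C(|v|+1/N)^{-q}e^{-|u|^2/(2J^2)}.
$$
Because $q>L$,
$$
\int_{\mathbb R^L}\min(1,\tau|v|^{-q})\,dv=C\tau^{L/q}.\tag{9}
$$
Hence $m_J(u,v)=\min(1,|v|^{-q}e^{-|u|^2/(2J^2)})$ is integrable.

For fixed $\ell_2$ and any $\varphi\ge0$, integration over $a$ gives
$$
\mathbb E\Big[\mathbb 1_{\mathcal E_J}\sum_{\ell_1}\varphi(u)\Big]\le C_J\,s^{-K}\int\varphi=C_J\,N^{-L}\int\varphi .
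$$
Let $U_{s,R}$ be the sum of the absolute values of the rescaled terms outside $\mathcal C_R$. Use subadditivity of $\min(1,\cdot)$, apply the last bound, and compare the sum over $v\in N^{-1}\mathbb Z^L$ with an integral. This yields
$$
\limsup_{s\to\infty}\mathbb E[\mathbb 1_{\mathcal E_J}\min(1,U_{s,R})]\le C_J\int_{\mathcal C_{R/2}^c}m_J ,
$$
which tends to zero as $R\to\infty$.

For the limit lattice, the uniform translation gives $\mathbb E\sum_\Lambda\varphi=\int\varphi$. So almost surely no point has $v=0$, and $\sum_\Lambda m_J<\infty$ for every integer $J\geq1$. Thus (2) converges absolutely. Letting $R\to\infty$ and then $J\to\infty$ proves the claim.

**Step 4: SD scaling.** Apply (6) to $c_1$ with $\psi=\Psi$, and to $c_t-c_1$ with $\psi=0$. This gives $s^\kappa(k_s(x,x_t))_t\Rightarrow Z[\Psi]\mathbf 1$. Theorem 3.1(d) then gives the limits in (a).

Let $E=H\cap\ker X$, the range of $M$. If $L\ge2$, Lemma B.3 shows that $\Psi$ does not vanish identically on $E$. Lemma B.2 gives $\Xi\ne0$ almost surely.

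For any $L\ge1$, the space $E$ meets a given nonempty open cone in $H\setminus\{0\}$ with positive probability. Indeed, some $X$ of full rank on $H$ annihilates a vector of the cone, and $E$ varies continuously near that $X$.

The cone $H\cap\{\Psi\ne0\}$ is nonempty by Lemma B.3, so Lemma B.2 settles $L=1$. In the pair design with $T\ge8$, the cones $\{\Psi>0\}$ and $\{\Psi<0\}$ are nonempty by Lemma B.4. Lemma B.2 then proves (b).

**Step 5: RMS scaling.** Apply (6) to each $c_t$ on $\mathcal A\cap(e_t+2\mathbb Z^T)$. The vector $s^\kappa(k_s(x,x_t))_t$ is tight and $\Gamma_s\to I$, which gives the limit in (c).

The function $\psi_t$ vanishes on $E$ only if the projection of $e_t$ onto $H$ lies in the span of the projected rows of $X$. That projection is nonzero and $K<D$, so this event has probability zero. By Lemma B.2 the limit is almost surely nonzero. It is symmetric because $\psi_t$ is odd and $-\Lambda$ has the law of $\Lambda$. ∎

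### B.3 Supporting Lemmas

I use the following consequence of Kleinbock and Margulis (2012, Theorem 1.1). If a random $K\times L$ matrix $A$ has a density, then the lattice
$$
\begin{pmatrix}sI_K&0\\0&s^{-K/L}I_L\end{pmatrix}\begin{pmatrix}I_K&A\\0&I_L\end{pmatrix}\mathbb Z^D
$$
converges in law, as $s\to\infty$, to a Haar-random lattice $\Lambda_0$ of covolume one.

Almost surely $\Lambda_0$ and its dual have no nonzero vector in $\{0\}\times\mathbb R^L$. Hence distinct points of $\Lambda_0$ have distinct $u$-coordinates, and $\mathbb R^K\times\{0\}$ is dense in $\mathbb R^D/\Lambda_0$. The affine extension below is standard.

**Lemma B.1 (Equidistribution).** *If $(A,a)$ has a density, the affine lattices (7) converge in law to $\Lambda$, jointly with and independently of the data.*

*Proof.* Affine lattices form a bundle over lattices with compact fibres $\mathbb R^D/\Lambda_0$. So the laws of $\Lambda_s$ are tight, and every limit projects to Haar measure.

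Translating $\Lambda_s$ by $(h,0)$ replaces $a$ by $a+h/s$. This changes the law by $o(1)$ in total variation. Every limit is therefore invariant under $\mathbb R^K\times\{0\}$, and by density it is uniform on almost every fibre.

The same argument applies after conditioning on any event of positive probability, since $(A,a)$ still has a density. This gives the joint statement. ∎

**Lemma B.2 (No cancellation).** *Fix $X$, let $\psi$ be as in the claim, and put $\varphi(v)=\psi(Mv)$. If $\varphi\not\equiv0$, then $Z[\psi]\ne0$ almost surely. If $\varphi$ takes a negative value, then $\mathbb P(Z[\psi]<0)>0$, and likewise for positive values.*

*Proof.* Take $p>Kq/L$. By (9) and the first-moment identity, $\sum_\Lambda|v|^{-q}(1+|u|)^{-p}<\infty$ almost surely. So $\mu=\sum_\Lambda\varphi(v)\delta_u$ is a tempered signed measure. The $u$-coordinates are distinct and the $v$-coordinates are dense. Hence $\mu$ has an atom of each sign that $\varphi$ takes.

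Put $Z_\sigma(h)=\int e^{-\sigma^2|Y(u-h)|^2/2}\mu(du)$. The law of $\Lambda$ is invariant under translations and linear maps of determinant one. Hence $Z_\sigma(h)$ has the law of $\sigma^{-\kappa}Z[\psi]$.

The function $Z_1$ is real analytic. It is not identically zero when $\mu\ne0$, because the Fourier transform of a Gaussian has no zeros. So $Z_1(h)\ne0$ for almost every $h$, and Fubini's theorem proves the first assertion.

Suppose that $Z[\psi]\ge0$ almost surely. By continuity, almost surely $Z_\sigma(h)\ge0$ for all $h$ and all integers $\sigma\ge1$. Letting $\sigma\to\infty$ gives $\mu(\{h\})\ge0$ for all $h$, so $\varphi\ge0$. Apply the same argument to $-\psi$ for the other sign. ∎

**Lemma B.3 (Nonvanishing on planes).** *The function $\Psi$ does not vanish identically on any subspace of dimension at least two.*

*Proof.* I show that $\Psi$ has a concave corner along each hyperplane $\epsilon^\perp$. Put $m_\epsilon=T^2/(2r^2d_\epsilon^2)$.

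Expanding $Q$ about the line $\mathbb R\epsilon$ shows that the quartic $Q-2T^{-2}r^2d_\epsilon^2$ vanishes there to third order. In a narrow cone about the line it is therefore $O^*(rd^3)$. Outside these cones $d\asymp r$. With (3), this gives
$$
R:=1/Q-\sum_\epsilon m_\epsilon=O^*(r^{-3}d^{-1}).
$$
Lemma A.1 applies to $R$ and to each $\theta_tR$. So $\hat R$ is continuously differentiable off the origin.

Let $\tau$ and $\xi_\perp$ be the components of $\xi$ along and across $\epsilon$. We have
$$
\frac1{r^2d_\epsilon^2}=\int_0^1\frac{2h\,dh}{\big(d_\epsilon^2+h^2(r^2-d_\epsilon^2)\big)^2}.
$$
For $T\ge5$, the transform of $|\theta|^{-4}$ is a positive multiple of $|\xi|^{4-T}$. A change of scale along $\epsilon$ gives
$$
\hat m_\epsilon(\xi)=C\int_0^1\big(|\xi_\perp|^2+\tau^2/h^2\big)^{(4-T)/2}dh,\qquad C>0 .
$$
This is smooth where $\tau\ne0$. As $\tau\to0$, the substitution $h=k|\tau|/|\xi_\perp|$ gives
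$$
\hat m_\epsilon(\xi)=C|\xi_\perp|^{4-T}-C'|\xi_\perp|^{3-T}|\tau|+O(\tau^2),
$$
where $C'=C\int_0^\infty[1-(1+k^{-2})^{(4-T)/2}]\,dk$ is positive and finite. Thus, for $\xi\ne0$ and any vector $e$,
$$
\lim_{h\downarrow0}\frac{\Psi(\xi+he)+\Psi(\xi-he)-2\Psi(\xi)}h=-C''|\xi|^{3-T}\sum_{\epsilon:\,\epsilon\cdot\xi=0}|\epsilon\cdot e|,\qquad C''>0 .
$$
Choose $e\ne0$ in the given subspace and $\epsilon$ with $\epsilon\cdot e\ne0$. Then choose $\xi\ne0$ in the subspace with $\epsilon\cdot\xi=0$. The limit is strictly negative, so $\Psi$ is not identically zero there. ∎

The last lemma adapts the second derivative test of Koldobsky (1998).

**Lemma B.4 (Change of sign).** *If $T\ge8$, then $\Psi$ takes both signs on $\mathbb R^T$.*

*Proof.* Since $1/Q>0$, the integral of $\Psi$ against a centred Gaussian is positive. So $\Psi$ is positive somewhere.

Write $\theta=(h,\eta)$ with $\eta\in\mathbb R^{T-1}$. Then
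$$
2T^2Q=Q_0(\eta)-2h^2|\eta|^2+(T-1)h^4,\qquad Q_0(\eta)=T\sum_j\eta_j^4-|\eta|^4\ge\frac{|\eta|^4}{T-1}.
$$
Let $g(h)=\int e^{-|\eta|^2/2}Q(h,\eta)^{-1}d\eta$. By (3) and scaling, the ball $|\eta|<2T|h|$ contributes $O(|h|^{T-5})$ to both $g(h)$ and $g(0)$. Outside this ball,
$$
Q_0/2\le2T^2Q\le Q_0-h^2|\eta|^2 .
$$
So $g$ has at most polynomial growth and is continuous at zero. For small $h\ne0$,
$$
g(h)-g(0)\ge ch^2-C|h|^{T-5}>0 .
$$

Suppose that $\Psi\ge0$, and let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. Writing $\xi=(\xi_1,\xi')$, Parseval's identity gives
$$
(g*\phi_\sigma)(h)=C\int\Psi(\xi)\,e^{-(\sigma^2\xi_1^2+|\xi'|^2)/2}\cos(h\xi_1)\,d\xi\le(g*\phi_\sigma)(0).
$$
Letting $\sigma\to0$ gives $g(h)\le g(0)$ for almost every $h$, a contradiction. ∎

## Appendix C. Additional Theoretical Results: Complexity across Windows

Fallahgoul (2025) shows that, for a fixed window, ridgeless forecasts have VC dimension at most $T$. If the window may vary, Gaussian-kernel forecasts are sums of $T$ Gaussians. They form a class of fixed exponential format, which still has finite VC dimension (Karpinski and Macintyre, 1997). Aliases remove this restriction.

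**Corollary C.1 (Infinite VC Dimension).** *Take the phase design with RMS scaling and $5\le T\le K+1$. Fix the scale $s_0>0$, the ridge $\lambda$ and the returns $y=\mathbf 1$. As $X$ ranges over affinely independent windows, the classifiers $x\mapsto\operatorname{sign}\hat f_{s_0}(x)$ have infinite VC dimension.*

*Proof.* Let $\mathbf e_1,\dots,\mathbf e_K$ be the standard basis of $\mathbb R^K$. Take $x_1=0$, $x_2=h\mathbf e_1$ and $x_t=\mathbf e_{t-1}$ for $t\ge3$.

The alias nearest to $p\mathbf e_1$ has $n^*=(1-k,k,0,\dots,0)$, where $k$ is the integer nearest to $p/h$. Suppose that $k\ge1$ is unique. By Theorem 4.1, for large $s$ the forecast is positive if $k$ is odd and negative if $k$ is even.

Given labels $\beta\in\{0,1\}^J$, choose $1/h=2+\sum_{i=1}^J\beta_i4^{-i}$. At $p=4^j$, the nearest integer to $p/h$ is unique and has parity $\beta_j$. One value of $s$ serves all $2^J$ labellings, so the points $4^j\mathbf e_1$, $1\le j\le J$, are shattered. Multiplying all predictors by $s/s_0$ transfers this to scale $s_0$. Since $J$ is arbitrary, the VC dimension is infinite. ∎
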